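# Ideal base matrices for low-resolution phased arrays from every prime $p\equiv1 \pmod 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional beam alignment with an $N\times N$ phased array works best when its base matrix has an exactly flat spectrum. With one-bit phase shifters, such perfect arrays are known only for $N=2^a3^b$. With two-bit phase shifters, earlier constructions reach further special primes, but are not known to reach infinitely many. In this paper, we construct two-bit perfect arrays for $N=2^a3^bu$, where $a\ge1$ and $u$ is any product of distinct primes congruent to $5$ modulo $8$. A single factor of two suffices, however many primes divide $u$. With $q$ bits, every prime $p\equiv1\pmod4$ with $p\not\equiv 1 \pmod{2^{q+1}}$ is allowed. We also show that one bit is enough for every squarefree product of primes $p\equiv1\pmod 4$, provided that $a$ exceeds an explicit threshold and entries change sign when they wrap around one edge of the array. The number of sides $N\le x$ with an ideal one-bit design is therefore at least $x/(\log x)^{1/2+o(1)}$.

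## I. Introduction

Millimeter wave radios rely on large phased arrays, and must learn the channel before they can point a beam. Scanning all directions is slow. Compressed sensing (CS) shortens the training by exploiting the sparsity of the channel, but its probes have to be realized with coarse phase shifters.

Myers, Mezghani and Heath addressed this problem with a framework called FALP [1]. The probes in FALP are 2D-circulant shifts of one base matrix. When the base matrix is a perfect array, i.e., when its 2D discrete Fourier transform (DFT) has constant magnitude, channel estimation becomes a partial 2D-DFT CS problem. The reach of the framework is thus set by an existence question: for which $N$ is there an $N\times N$ perfect array over the $2^q$ phases of a $q$-bit shifter? Finding further combinations of size and resolution was left open in [1].

This question has a long history in combinatorics. Square perfect binary arrays exist for $N=2^a3^b$ with $a\geq 1$ [2]–[4], and no other side $N>1$ is known. Arasu and de Launey [5] obtained more sizes with two bits. Their method adjoins a prime $p$ to an existing array with $p+1$ entries. It reaches the Mersenne primes and many others, but is not known to reach infinitely many primes.

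Other results relax the alphabet or the flatness. Perfect $K^n\times K^n$ arrays exist over $K$ phases; see [6] for a recent account. Perfect $p\times p$ arrays can be built from lines or from Gauss sums when the number of phases is a suitable multiple of six [7], [8], which a $q$-bit shifter does not provide. Ultraflat Littlewood polynomials [9] give binary matrices whose spectra are approximately flat for large $N$. To our knowledge, no family of exactly flat two-dimensional arrays over a fixed $q$-bit alphabet was known to involve infinitely many primes.

In this paper, we construct such families from entire residue classes of primes. Our contributions are as follows.

- We construct $q$-bit perfect arrays of side $2^a3^bu$, for all $a\geq1$, $b\ge0$ and all squarefree $u$ whose prime factors satisfy $p\equiv1\pmod 4$ and $p\not\equiv1\pmod{2^{q+1}}$. The two-bit family begins with $N=10,20,26,30,40$.
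- We construct one-bit quasiperfect arrays for every squarefree $u$ composed of primes $p\equiv1\pmod4$ and all sufficiently large $a$. We show that these arrays give FALP an exactly unimodular spectral mask.
- We show that these families contain at least $c_qx/(\log x)^{1/2+2^{-q}}$ sides up to $x$. In comparison, $O(\log^2x)$ sides have the form $2^a3^b$.
- We show that a congruence condition is unavoidable. For a prime $p\equiv3\pmod4$ with $p>7$, there is no two-bit perfect array of side $2p$.

Several of our ingredients are classical. Signed sums of lines go back to Dillon [10]. Xia and Liu [11] combined lines with cyclotomic classes in $\mathbb F_{p^2}$ to obtain four complementary binary arrays. Our product rules are in the spirit of Turyn's product [12] and of building sets [13]. The new steps are a Gauss sum block that is flat on exactly the frequencies that the lines miss, and a rule that adjoins any number of primes without enlarging the power of two.

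The paper is arranged as follows. Section II gives the model. Sections III and IV contain the $q$-bit and one-bit constructions, and Section V gives an example. Section VI lists the cases that remain open, and Section VII contains the proofs.

**Notation:** We write $\mathsf j=\sqrt{-1}$, $\mathbb Z_n$ for the integers modulo $n$, and $1_S$ for the indicator of a set $S$. The character group of a finite abelian group $G$ is $\widehat G$. The Fourier transform of $f:G\to\mathbb C$ is $\hat f(\chi)=\sum_{x}f(x)\overline{\chi(x)}$, and $(f\otimes g)(x,h)=f(x)g(h)$. An $N\times N$ matrix is viewed as a function on $\mathbb Z_N^2$. We set $\langle \mathbf A,\mathbf B\rangle=\sum_{k,\ell}\mathbf A(k,\ell)\overline{\mathbf B(k,\ell)}$, and $\odot$ is the entrywise product. For an odd prime $p$, $\nu(p)$ is the exponent of $2$ in $p-1$. For odd $u>1$, $\nu(u)=\max_{p\mid u}\nu(p)$, and $\nu(1)=1$.

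## II. System and channel model

### A. System model

We use the model of [1]. A transmitter has an $N\times N$ planar array with $q$-bit phase shifters. A *$q$-bit array* is a matrix $\mathbf A$ whose entries are $2^q$-th roots of unity, and the corresponding base matrix is $\mathbf P=\mathbf A/N$. In slot $m$, the transmitter applies a shift $\mathbf P[m]$ of $\mathbf P$, and the receiver observes
$$y[m]=\langle\mathbf H,\mathbf P[m]\rangle+v[m].$$
Here $\mathbf H$ is the channel and $v[m]$ is circularly symmetric white Gaussian noise.

### B. Channel model and ideal base matrices

Let $\mathbf U$ be the unitary DFT matrix of size $N$. The beamspace channel $\mathbf X=\mathbf U^*\mathbf H\mathbf U^*$ is approximately sparse. It is shown in [1] that circulant shifts produce noisy samples of $\mathbf U(\mathbf X\odot\mathbf Z)\mathbf U$. The entries of the spectral mask $\mathbf Z$ have magnitudes $|\hat{\mathbf A}(\chi)|/N$. The recovery bound in [1, Theorem 1] is smallest when all these magnitudes equal one.

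A matrix $\mathbf A$ with unimodular entries is *perfect* if $|\hat{\mathbf A}|=N$ everywhere. Equivalently, all its off-peak periodic autocorrelations vanish. It is *quasiperfect* [2], [4] if $\mathbf A\mathbf D$ is perfect, where
$$\mathbf D=\mathrm{diag}\big(1,e^{\mathsf j\pi/N},\dots,e^{\mathsf j\pi(N-1)/N}\big).$$
A vanishing sum of $2^q$-th roots of unity has an even number of terms. Hence a $q$-bit perfect array with $N>1$ must have even side.

## III. Perfect arrays for $q$-bit phased arrays

In this section, we first identify the obstacle posed by an odd prime factor of $N$. We then remove it for one prime, and show that the remedy can be repeated.

### A. Motivation for the construction

The plane $\mathbb Z_p^2$ contains $p+1$ lines through the origin. The transform of a line is $p$ times the indicator of its dual line. A signed sum of all the lines therefore has entries $\pm1$ away from the origin, and a flat spectrum away from zero frequency. Its value at the origin, however, is a sum of $p+1$ signs, and is even.

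An odd number of lines avoids this problem, but leaves some frequencies uncovered. We cover those frequencies with a multiplicative character.

### B. Two blocks with complementary spectra

Let $p\equiv1\pmod4$ be prime, so that $d=(p+1)/2$ is odd. We identify $\mathbb Z_p^2$ with the additive group of $F=\mathbb F_{p^2}$. Its characters are indexed by $\xi\in F$ through $\chi_\xi(h)=e^{2\pi\mathsf j\,\mathrm{Tr}(\xi h)/p}$, where $\mathrm{Tr}(h)=h+h^p$.

Fix a generator $\gamma$ of $F^\times$. The nonzero squares and the nonsquares are
$$E_r=\{\gamma^{2t+r}:0\le t<(p^2-1)/2\},\qquad r=0,1 .$$
For a primitive $2^{\nu(p)}$-th root of unity $\zeta$, we define
$$\alpha_r(0)=1,\qquad \alpha_r(\gamma^{2t+r})=(-1)^{(t\bmod d)},\qquad \beta_{r,\zeta}(\gamma^{2t+r})=\zeta^t, \tag{1}$$
where $t\bmod d\in\{0,\dots,d-1\}$. All other values of these functions are zero.

**Theorem 1.** *For $r=0,1$ and every primitive $2^{\nu(p)}$-th root of unity $\zeta$,*
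$$|\hat\alpha_r|=p\,1_{E_{1-r}\cup\{0\}},\qquad |\hat\beta_{r,\zeta}|=p\,1_{E_r}.$$

*Proof.* See Section VII-A.

The two blocks together cover each frequency exactly once. They occupy the same nonzero positions, so another coordinate is needed to keep them apart.

### C. Adjoining primes one at a time

The following structure supplies that coordinate. A *quartet* on $G$ with *band* $C\subseteq\widehat G$ and *gain* $\kappa>0$ consists of partitions $G=R_0\sqcup R_1$ and $C=C_0\sqcup C_1$, and four functions $f_{rc}$ on $G$, such that
$$|f_{rc}|=1_{R_r},\qquad |\hat f_{rc}|=\kappa\,1_{C_c}\qquad(r,c\in\{0,1\}). \tag{2}$$
The functions $f_{00}$ and $f_{11}$ have disjoint supports in both domains. Consequently,
$$|f_{00}+f_{11}|=1,\qquad |\hat f_{00}+\hat f_{11}|=\kappa\,1_C. \tag{3}$$
In particular, a quartet on $\mathbb Z_N^2$ whose band is the whole character group yields a perfect array.

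**Theorem 2.** *Let $(f_{rc})$ be a quartet on $G$ with band $C$ and gain $\kappa$.*

*(a) Let $p\equiv1\pmod4$ be prime. Let $\tau\in G$ satisfy $R_0+\tau=R_0$. Let $\omega$ be a root of unity such that $\omega\overline{\chi(\tau)}$ is a primitive $2^{\nu(p)}$-th root of unity for every $\chi\in C$. Then*
$$g_{rc}(x,h)=\begin{cases}f_{rc}(x),&h=0,\\ \alpha_r(h)f_{rc}(x)+\omega^tf_{1-r,c}(x-t\tau),&h=\gamma^{2t+r}\in E_r,\\ 0,&h\in E_{1-r}\end{cases} \tag{4}$$
*is a quartet on $G\times F$ with band $C\times\widehat F$ and gain $p\kappa$.*

*(b) For every $b\ge1$, there is a quartet on $G\times\mathbb Z_{3^b}^2$ with band $C\times\widehat{\mathbb Z_{3^b}^2}$ and gain $3^b\kappa$.*

*In both parts, each nonzero value of the new quartet is a value of the old one multiplied by $\pm1$ or, in (a), by a power of $\omega$. Every translation of $G$ that preserves $R_0$ also preserves the two supports of the new quartet.*

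*Proof.* See Section VII-B.

The output of Theorem 2 is again a quartet, and the group has grown only by an odd factor. This is why one factor of two in $N$ can serve any number of primes.

### D. New sizes of perfect arrays

Taking $\tau=0$ in Theorem 2 gives our first main result.

**Theorem 3.** *Let $u$ be squarefree with all prime factors congruent to $1$ modulo $4$. Let $N=2^a3^bu$ with $a\ge1$ and $b\ge0$. There is an $N\times N$ perfect $q$-bit array for every $q\ge\nu(u)$. In particular, two bits suffice if all prime factors of $u$ are congruent to $5$ modulo $8$.*

*Proof.* See Section VII-C.

McFarland [14] proved that no abelian group of order $4p^2$, with $p>3$ prime, carries a perfect binary array. Theorem 3 therefore determines the minimum resolution for $N=2p$ with $p\equiv5\pmod 8$: it is exactly two bits. The primes $p\equiv3\pmod4$ behave differently.

**Theorem 4.** *If $p\equiv3\pmod4$ is prime and a $2p\times2p$ perfect two-bit array exists, then $p\in\{3,7\}$.*

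*Proof.* See Section VII-D. The argument adapts the one used for binary arrays by Chan, Ma and Siu [15].

## IV. Ideal base matrices with one-bit phase shifters

### A. Replacing phases by translations

The blocks in (1) use $2^{\nu(p)}$ phases, which a one-bit shifter cannot produce. A translation, however, also multiplies each Fourier coefficient by a root of unity, and it leaves the alphabet unchanged. Theorem 1 holds for every primitive root $\zeta$, so the root may depend on the frequency. For arrays that change sign across one edge, a suitable translation gives a primitive root at every frequency. Taking $\omega=1$ in Theorem 2 then gives our second main result.

**Theorem 5.** *Let $u$ be squarefree with all prime factors congruent to $1$ modulo $4$. Let $N=2^a3^bu$ with $a\ge\nu(u)$ and $b\ge0$. There is an $N\times N$ quasiperfect array with entries $\pm1$.*

*Proof.* See Section VII-E.

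### B. Beam alignment with quasiperfect arrays

We now show that quasiperfect arrays serve FALP as well as perfect arrays do. Extend a quasiperfect binary array $\mathbf A$ to $\mathbb Z^2$ by
$$\mathbf A(k+N,\ell)=\mathbf A(k,\ell),\qquad \mathbf A(k,\ell+N)=-\mathbf A(k,\ell).$$
For a shift $(s_1,s_2)$, the transmitter applies the one-bit probe $\mathbf P[m](k,\ell)=\mathbf A(k-s_1,\ell-s_2)/N$.

The array $\mathbf A(k,\ell)e^{\mathsf j\pi\ell/N}$ is $N$-periodic in both indices and is perfect. Let $\tilde{\mathbf P}[m]$ be its circulant shift by $(s_1,s_2)$, divided by $N$. Substitution gives
$$e^{\mathsf j\pi s_2/N}\langle\mathbf H,\mathbf P[m]\rangle=\langle\mathbf H\mathbf D,\tilde{\mathbf P}[m]\rangle. \tag{5}$$
The known phase on the left does not affect the distribution of the noise. The receiver thus obtains the FALP measurements of $\mathbf H\mathbf D$ with a unimodular spectral mask. Multiplication by $\mathbf D$ only moves the DFT grid by half a bin in one direction. The guarantee in [1, Theorem 1] and the FFT-based algorithms of [1] apply on that grid without change.

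### C. Number of admissible array sizes

Suppose that a set of primes is a union of reduced residue classes and has relative density $\rho>0$. By Wirsing's theorem [16], the number of squarefree integers up to $x$ composed of these primes is asymptotic to $c\,x(\log x)^{\rho-1}$ for some $c>0$.

For $q\ge2$, the primes with $2\le\nu(p)\le q$ form such a set, with $\rho=1/2-2^{-q}$. For large $x$, Theorem 3 with $N=2u$ therefore gives at least
$$\frac{c_q\,x}{(\log x)^{1/2+2^{-q}}} \tag{6}$$
sides $N\le x$ of perfect $q$-bit arrays, where $c_q>0$. For two bits, the exponent of the logarithm is $3/4$.

Theorem 5 with $N=2^qu$ gives the same bound, with another constant, for one-bit quasiperfect arrays. Since $q$ is arbitrary there, the one-bit count is at least $x/(\log x)^{1/2+o(1)}$.

## V. Numerical example

The smallest case with $u>1$ is $N=10$. We start with the quartet $f_{rc}(x,y)=1_{\{x=r\}}(-1)^{cy}$ on $\mathbb Z_2^2$. We apply (4) with $F=\mathbb F_5(\theta)$, $\theta^2=2$, $\gamma=2+\theta$, $\omega=\mathsf j$ and $\tau=0$. Position $(k,\ell)$ corresponds to $(k\bmod2,\ \ell\bmod2,\ k+\ell\theta)$. The perfect array $g_{00}+g_{11}$ has entries $\mathsf j^{\,e(k,\ell)}$, where
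$$e=\begin{bmatrix}
0&1&2&2&1&0&3&0&0&3\\
0&1&0&2&1&0&1&2&0&1\\
0&2&0&2&2&0&0&0&2&0\\
1&2&2&2&0&1&0&2&2&2\\
0&2&3&3&0&0&2&1&1&0\\
0&0&2&0&2&2&2&0&2&0\\
0&0&3&3&2&0&0&1&1&2\\
3&2&0&0&0&3&0&0&0&2\\
0&2&2&0&2&0&0&2&0&0\\
2&3&0&2&3&2&3&2&0&3
\end{bmatrix}.$$

Table I lists the sides $N\le130$ with $u>1$ that Theorems 3 and 5 provide. Each perfect array is listed at the lowest resolution that Theorem 3 gives.

**Table I.** Sides with a prime factor larger than three.

| Resolution | Type | $N$ |
|---|---|---|
| 1 bit | quasiperfect | 20, 40, 52, 60, 80, 104, 116, 120 |
| 2 bits | perfect | 10, 20, 26, 30, 40, 52, 58, 60, 74, 78, 80, 90, 104, 106, 116, 120, 122, 130 |
| 3 bits | perfect | 82 |
| 4 bits | perfect | 34, 68, 102 |

## VI. Conclusions and future work

We have shown that exactly flat base matrices exist at low resolution for a large set of array sizes. Two bits accommodate any set of primes congruent to $5$ modulo $8$. One bit accommodates any set of primes congruent to $1$ modulo $4$, when the shifts include a sign change at one edge.

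These results do not classify all sizes. The one-bit arrays are quasiperfect, and we have not produced a periodic perfect binary array of a new side. The construction does not handle primes $p\equiv3\pmod4$ other than $3$. It does not handle repeated prime factors of $u$ either: Theorem 2 can be applied twice with the same prime, but the resulting group has rank larger than two. Whether a $50\times50$ two-bit perfect array exists is a concrete next question.

## VII. Proof of Theorems

### A. Proof of Theorem 1

*The block $\alpha_r$.* The group $\mathbb F_p^\times$ is generated by $\gamma^{p+1}=\gamma^{2d}$. Hence $E_r\cup\{0\}$ is the union of the $d$ lines $L_{t,r}=\gamma^{2t+r}\mathbb F_p$, $0\le t<d$. As $d$ is odd, $\sum_{t=0}^{d-1}(-1)^t=1$. It follows that
$$\alpha_r=\sum_{t=0}^{d-1}(-1)^t\,1_{L_{t,r}},$$
including at the origin. In particular, $\hat\alpha_r(0)=p$.

Since $(\gamma^d)^{p-1}=-1$, we have $\mathrm{Tr}(\gamma^d)=0$, and the kernel of the trace is $\gamma^d\mathbb F_p$. For $\xi\ne0$, the character $\chi_\xi$ is therefore trivial on the line $\xi^{-1}\gamma^d\mathbb F_p$ and sums to zero on every other line through the origin. As $\gamma^d$ is a nonsquare, this line lies in $E_r\cup\{0\}$ exactly when $\xi\in E_{1-r}$. Thus $\hat\alpha_r(\xi)=\pm p$ on $E_{1-r}$, and $\hat\alpha_r(\xi)=0$ on $E_r$.

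*The block $\beta_{r,\zeta}$.* Write $\nu=\nu(p)\geq2$, and let $z$ be a square root of $\zeta$. The order of $z$ is $2^{\nu+1}$, which divides $p^2-1$. We can therefore define a multiplicative character by $\eta(\gamma)=z$. Multiplicative characters are extended by zero at the origin. The character $\lambda=\eta^{2^\nu}$ is the quadratic character, and (1) gives
$$\beta_{r,\zeta}=z^{-r}\,\frac{\eta+(-1)^r\eta\lambda}{2}. \tag{7}$$

For a nontrivial multiplicative character $\varphi$, let $\Gamma(\varphi)=\hat\varphi(1)$ be its Gauss sum. We use the standard facts [17, Ch. 5] that $|\Gamma(\varphi)|=\sqrt{|F|}=p$ and $\hat\varphi(\xi)=\overline{\varphi(\xi)}\,\Gamma(\varphi)$ for all $\xi\in F$.

The map $h\mapsto h^p$ permutes $F$ and preserves the trace, so $\Gamma(\eta^p)=\Gamma(\eta)$. Since $p-1$ is an odd multiple of $2^\nu$, we also have $\eta^p=\eta\lambda$. The two nontrivial characters in (7) thus have the same Gauss sum. Consequently,
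$$\hat\beta_{r,\zeta}(\xi)=z^{-r}\,\Gamma(\eta)\,\overline{\eta(\xi)}\;\frac{1+(-1)^r\lambda(\xi)}{2}.$$
This has magnitude $p$ on $E_r$ and vanishes elsewhere. ∎

### B. Proof of Theorem 2

*Part (a).* Both $R_0$ and $R_1$ are invariant under $\tau$. For $h\in E_r$, the two terms in (4) are therefore unimodular on $R_r$ and on $R_{1-r}$, respectively, and vanish elsewhere. Hence $|g_{rc}|$ is the indicator of
$$R_r'=(G\times E_r)\cup(R_r\times\{0\}).$$
The sets $R'_0$ and $R'_1$ partition $G\times F$. The claims about values and translations follow from this description.

For $\chi\in\widehat G$, put $\zeta_\chi=\omega\overline{\chi(\tau)}$. The transform of $x\mapsto\omega^tf_{1-r,c}(x-t\tau)$ at $\chi$ is $\zeta_\chi^t\hat f_{1-r,c}(\chi)$. If $\chi\notin C_c$, it follows from (2) that $\hat g_{rc}(\chi,\xi)=0$. If $\chi\in C_c$, then $\zeta_\chi$ is a primitive $2^{\nu(p)}$-th root of unity, and
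$$\hat g_{rc}(\chi,\xi)=\hat f_{rc}(\chi)\,\hat\alpha_r(\xi)+\hat f_{1-r,c}(\chi)\,\hat\beta_{r,\zeta_\chi}(\xi).$$
By Theorem 1, exactly one term is nonzero for each $\xi$, and its magnitude is $p\kappa$. Thus (2) holds with $C'_c=C_c\times\widehat F$.

*Part (b).* Put $w=3^b$. We use four functions $B_0,\dots,B_3:\mathbb Z_w^2\to\{\pm1\}$ with the following property:

$(*)$ Each $B_i$ has sum $w$. At each nontrivial character, exactly one $\hat B_i$ is nonzero, and it has magnitude $2w$.

Such functions are due to Arasu, Davis, Jedwab and Sehgal [3]. We include a verification. Let $I=\{0,\dots,(w-3)/2\}$. For $i=0,1,2$, let $V_i$ be the union of the lines $y=(3t+i)x+t$, $t\in I$. Let $V_3$ be the union of the lines $x=3ty+t$, $t\in I$. The lines in each union are disjoint, because $3x+1$ and $3y+1$ are units. Hence $B_i=1-2\cdot1_{V_i}$ has sum $w^2-(w-1)w=w$.

A character of order $n>1$ has exactly one of the forms $\varepsilon^{y-\sigma x}$, or $\varepsilon^{x-\sigma y}$ with $3\mid\sigma$. Here $\varepsilon$ is a primitive $n$-th root of unity and $\sigma\in\mathbb Z_n$. A character of the first form sums to zero on all our lines except those with $i\le2$ and $3t+i\equiv\sigma\pmod n$. A character of the second form sums to zero except on the lines of $V_3$ with $3t\equiv\sigma\pmod n$.

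In either case, a single $V_i$ contributes. Its character sum is $w\sum_t\varepsilon^t$, where $t$ runs over one residue class modulo $n/3$ in $I$. There are $(3w/n\pm1)/2$ such terms, a number not divisible by three. Consecutive terms differ by a fixed primitive cube root of unity, so their sum has magnitude one. This proves $(*)$.

Now define $S_c=(B_{2c}+B_{2c+1})/2$ and $T_c=(B_{2c}-B_{2c+1})/2$. At each point, one of $S_c$ and $T_c$ is $\pm1$ and the other is zero. Let $\Lambda_c$ be the set of nontrivial characters at which $\hat B_{2c}$ or $\hat B_{2c+1}$ is nonzero, and let $\psi_0$ be the trivial character. By $(*)$, the sets $\Lambda_0$, $\Lambda_1$ and $\{\psi_0\}$ partition the character group, and
$$|\hat S_c|=w\,1_{\Lambda_c\cup\{\psi_0\}},\qquad|\hat T_c|=w\,1_{\Lambda_c}.$$

We set
$$g_{rc}=f_{rc}\otimes S_c+f_{r,1-c}\otimes T_c.$$
Then $|g_{rc}|$ is the indicator of $R_r\times\mathbb Z_w^2$, and the claims about values and translations follow. The transforms of the two terms have disjoint supports, so $|\hat g_{rc}|$ is $w\kappa$ times the indicator of
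$$C'_c=(C\times\Lambda_c)\cup(C_c\times\{\psi_0\}).$$
These two sets partition the required band. ∎

### C. Proof of Theorem 3

We first treat the power of two, using a form of the classical constructions in [2] and [18]. Let $n\geq1$ be a power of two. We write the characters of $\mathbb Z_n\times\mathbb Z_{2n}$ as
$$\chi_{k,\ell}(x,y)=e^{2\pi\mathsf j(kx/n+\ell y/(2n))}.$$
For $0\le t<n$, define
$$\phi_t(x,y)=\begin{cases}1,&y\equiv t(2x+1)\pmod{2n},\\-1,&y\equiv t(2x+1)+n\pmod{2n},\\0,&\text{otherwise.}\end{cases} \tag{8}$$
Since $2x+1$ is a unit modulo $n$, the supports of the $\phi_t$ partition the group. Moreover,
$$\hat\phi_t(\chi_{k,\ell})=\big(1-(-1)^\ell\big)\,e^{-\pi\mathsf j\ell t/n}\sum_{x\in\mathbb Z_n}e^{-2\pi\mathsf j(k+\ell t)x/n}. \tag{9}$$
This has magnitude $2n$ if $\ell$ is odd and $k+\ell t\equiv0\pmod n$, and is zero otherwise. For each $k$ and each odd $\ell$, exactly one $t$ qualifies. Therefore $Q_1=\sum_t\phi_t$ has entries $\pm1$, and $|\hat Q_1|$ is $2n$ for odd $\ell$ and zero for even $\ell$.

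Suppose that $W$ is a perfect binary array on $\mathbb Z_n^2$. Put $Q_0(x,y)=W(x,y\bmod n)$ on $\mathbb Z_n\times\mathbb Z_{2n}$. Then $|\hat Q_0|$ is $2n$ for even $\ell$ and zero for odd $\ell$. On $\mathbb Z_{2n}^2$, define
$$f_{rc}(2x+r,y)=Q_c(x,y),\qquad f_{rc}(2x+1-r,y)=0.$$
The transform of $f_{rc}$ at frequency $(k,\ell)$ is $e^{-\pi\mathsf jkr/n}\hat Q_c(\chi_{k\bmod n,\,\ell})$. These four functions thus form a quartet on $\mathbb Z_{2n}^2$ with full band, gain $2n$ and values in $\{0,\pm1\}$. By (3), they give a perfect binary array of side $2n$. Induction from $W=[1]$ provides such a quartet on $\mathbb Z_{2^a}^2$ for every $a\ge1$.

If $b\ge1$, apply Theorem 2(b) to this quartet. Then apply Theorem 2(a) once for each prime $p\mid u$, with $\tau=0$ and $\omega=e^{2\pi\mathsf j/2^{\nu(p)}}$. The result is a quartet with full band and gain $N$ on
$$\mathbb Z_{2^a}^2\times\mathbb Z_{3^b}^2\times\prod_{p\mid u}\mathbb Z_p^2\;\cong\;\mathbb Z_N^2.$$
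The isomorphism is the Chinese remainder theorem, and uses that $u$ is squarefree. All nonzero values of the quartet are $2^{\nu(u)}$-th roots of unity. Equation (3) gives the perfect array. ∎

### D. Proof of Theorem 4

Let $A$ be the array, viewed on $\mathbb Z_2^2\times\mathbb Z_p^2$, and let $A_k=A(k,\cdot)$ be its four slices. Put $\varepsilon=e^{2\pi\mathsf j/p}$. The Fourier coefficients of $A$ lie in the ring of integers $\mathcal O=\mathbb Z[\varepsilon]\oplus\mathsf j\mathbb Z[\varepsilon]$ of $\mathbb Q(\mathsf j,\varepsilon)$.

As $p\equiv3\pmod4$, this ring has exactly one prime ideal above $p$, and complex conjugation fixes it. The equation $\hat A\,\overline{\hat A}=4p^2$ then implies that every value of $\hat A$ lies in $p\mathcal O$. We invert the transform on $\mathbb Z_2^2$ and use that $p$ is odd. For every character $\chi$ of $\mathbb Z_p^2$, the four numbers $\hat A_k(\chi)$ therefore lie in $p\mathcal O$ and are not all zero.

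The real and imaginary parts of the functions $(1+\mathsf j)A_k$ are eight functions with values $\pm1$. By the direct sum decomposition of $\mathcal O$, all their Fourier coefficients lie in $p\mathbb Z[\varepsilon]$.

Fix a line $L$ through the origin and a character $\chi$ with kernel $L$. One of the eight functions, say $B$, has $\hat B(\chi)\ne0$. Write $\hat B(\chi)=\sum_{t=0}^{p-1}s_t\varepsilon^t$, where the $s_t$ are the sums of $B$ over the cosets of $L$. Since $\hat B(\chi)$ is a nonzero multiple of $p$, the $s_t$ are congruent modulo $p$ and are not all equal. They are also odd and lie in $[-p,p]$, so each of them is $\pm p$.

Thus $B$ is nonconstant and invariant under $L$. A nonconstant function on $\mathbb Z_p^2$ cannot be invariant under two different lines. Each of the $p+1$ lines therefore needs its own function, and $p+1\le8$. ∎

### E. Proof of Theorem 5

Let $n=2^a\geq2$ and $G=\mathbb Z_n\times\mathbb Z_{2n}$. Since $n$ is even, the function $\phi_t$ in (8) is supported on $y\equiv t\pmod2$. By (9), its transform is supported on odd $\ell$ and $k\equiv t\pmod2$. Hence
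$$f_{rc}(x,y)=\sum_{\substack{0\le t<n\\ t\equiv c\ (\mathrm{mod}\ 2)}}\phi_t(x,\,y+c-r)$$
is a quartet with gain $2n$ and values in $\{0,\pm1\}$. Its partitions are
$$R_r=\{(x,y):y\equiv r\ (\mathrm{mod}\ 2)\},\qquad C_c=\{\chi_{k,\ell}:\ell\text{ odd},\ k\equiv c\ (\mathrm{mod}\ 2)\}.$$

For each prime $p\mid u$, put $\tau_p=(0,2^{a+1-\nu(p)})$. The second coordinate is even because $a\ge\nu(p)$, so $\tau_p$ preserves $R_0$. For odd $\ell$, the number
$$\overline{\chi_{k,\ell}(\tau_p)}=e^{-2\pi\mathsf j\ell/2^{\nu(p)}}$$
is a primitive $2^{\nu(p)}$-th root of unity. The hypotheses of Theorem 2(a) thus hold with $\omega=1$ and $\tau=\tau_p$. They continue to hold after either part of Theorem 2 has been applied, with $\tau_p$ extended by zero in the new coordinates. Indeed, the new supports remain invariant, and the characters of the new band restrict to characters of the old band.

Apply Theorem 2(b) if $b\geq1$, and then Theorem 2(a) for each prime $p\mid u$. We obtain a quartet with values in $\{0,\pm1\}$ and gain $2N$ on
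$$\mathbb Z_n\times\mathbb Z_{2n}\times\mathbb Z_{3^bu}^2\;\cong\;\mathbb Z_N\times\mathbb Z_{2N}.$$
Its band consists of the characters that equal $-1$ at $(0,n)\in G$. Since $3^bu$ is odd, this element corresponds to $(0,N)$ under the Chinese remainder isomorphism.

By (3), there is a function $f:\mathbb Z_N\times\mathbb Z_{2N}\to\{\pm1\}$ for which $|\hat f(k,\ell)|$ is $2N$ when $\ell$ is odd and zero when $\ell$ is even. The vanishing at even $\ell$ gives $f(x,y+N)=-f(x,y)$. Let $\mathbf A$ be the restriction of $f$ to $0\le y<N$. Then
$$\hat f(k,2\ell-1)=2\,\widehat{\mathbf A\mathbf D}(k,\ell).$$
Hence $|\widehat{\mathbf A\mathbf D}|=N$ everywhere, and $\mathbf A$ is quasiperfect. ∎
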